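# Sharp convergence rates for the gradient flow behind particle gradient descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Kuntz et al. (2023) train latent variable models by discretizing a gradient flow of the free energy, and they show that the flow converges exponentially fast for strongly log-concave models. Caprio et al. (2025) relax this hypothesis to an extended log-Sobolev inequality. Here, we do without both. Under mild regularity conditions, we prove that the flow always approaches the marginal likelihood's stationary points and their posteriors. A stationary point is exponentially stable if and only if its observed information is positive definite and its posterior satisfies a Poincaré inequality, and we identify the optimal exponent. For heavy-tailed posteriors, we obtain matching upper and lower bounds. For instance, Student tails with any $\nu>0$ degrees of freedom give an error of exact order $t^{-\nu/2}$.

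## 1 INTRODUCTION

Consider a model $p_\theta(x,y)$ with parameters $\theta\in\mathbb R^{d_\theta}$, latent variables $x\in\mathbb R^d$, and observed data $y$. Fitting it by empirical Bayes means maximizing the marginal likelihood $p_\theta(y)$ and computing the posterior $\pi_\theta:=p_\theta(\cdot|y)$ at the maximizer. Write $\ell(\theta,x):=\log p_\theta(x,y)$ and $f(\theta):=-\log p_\theta(y)$. As Neal and Hinton (1998) observed, both tasks are solved by minimizing the free energy

$$F(\theta,q):=f(\theta)+\mathrm{KL}(q\|\pi_\theta).\tag{1}$$

The particle gradient descent algorithm of Kuntz et al. (2023) discretizes $F$'s Euclidean–Wasserstein gradient flow,

$$\dot\theta_t=\int\nabla_\theta\ell(\theta_t,x)\,q_t(dx),\qquad dX_t=\nabla_x\ell(\theta_t,X_t)\,dt+\sqrt2\,dB_t,\qquad q_t=\mathrm{Law}(X_t),\tag{2}$$

where $B$ is a Brownian motion. Their main theorem (Thrm. 3 there) concerns the error

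$$e_t:=|\theta_t-\theta_*|+\|q_t-\pi_{\theta_*}\|_{L^1}.\tag{3}$$

It states that $e_t\le Ce^{-\lambda t}$, with $\theta_*$ the maximizer, if $\nabla^2\ell\preceq-\lambda I$ and $\nabla_\theta\ell$ is bounded. For general models, they conjecture that the flow approaches a stationary point.

Caprio et al. (2025) removed the gradient bound, which, read literally, is incompatible with strong concavity. They also replaced concavity with the *extended log-Sobolev inequality* (xLSI),

$$2\lambda\,[F(\theta,q)-\inf F]\le\Big|\int\nabla_\theta\ell(\theta,x)\,q(dx)\Big|^2+\mathcal I(q\|\pi_\theta)\quad\forall(\theta,q),\tag{4}$$

where $\mathcal I(q\|\pi):=4\int|\nabla\sqrt{q/\pi}|^2d\pi$. This is still a strong requirement. Setting $q=\pi_\theta$ gives the Polyak–Łojasiewicz inequality $2\lambda(f-\inf f)\le|\nabla f|^2$. That inequality fails if the marginal likelihood has a stationary point that is not a global maximizer. It also fails if $f$ is Lipschitz and unbounded, as it is in Bayesian logistic regression.

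Here, we determine when the flow converges exponentially fast, with what exponent, and what happens when the posterior's tails are too heavy for it to do so.

**Related literature and contributions.** The closest earlier work is Caprio et al. (2025). Fan et al. (2025) study related adaptive Langevin dynamics in high-dimensional linear regression, and Sharrock and Akyildiz (2026) modify the flow's geometry so that the particles follow the posterior. For other Wasserstein gradient flows, Carrillo et al. (2023) prove a LaSalle principle, Monmarché and Reygner (2024) obtain local rates from log-Sobolev inequalities, and Choi et al. (2025) prove convergence on the torus for analytic potentials. Cormier (2022) reduces local exponential stability of McKean–Vlasov equations to a Volterra equation, an idea that we adapt in App. C to dynamics without a spectral gap. Our contributions are:

1. We prove the conjectured convergence to the set of stationary points, with no concavity, functional inequality, or drift condition (Thrm. 1).
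2. We give a necessary and sufficient condition for exponential stability, together with the optimal exponent (Thrm. 2). The exponent is at least the xLSI constant (Prop. 1) and is positive for many models that violate (4).
3. We obtain rates for heavy-tailed posteriors (Thrm. 3) and show that they are sharp (Cor. 2).

**Setting, notation, and assumptions.** The following holds throughout.

**Assumption 1.** The function $\ell$ is smooth, $p_\theta(y)<\infty$ for all $\theta$, and $f$'s sub-level sets are bounded. For each compact $K\subset\mathbb R^{d_\theta}$, the derivatives $\nabla_\theta^2\ell$ and $\nabla_x\nabla_\theta\ell$ are bounded on $K\times\mathbb R^d$.

The level-set condition is that of Kuntz et al. The derivative bounds hold whenever $\nabla\ell$ is Lipschitz, the condition under which Caprio et al. construct the flow.

We only consider initial conditions such that $q_0/\pi_{\theta_0}\in L^p(\pi_{\theta_0})$ for some $p>1$. A stationary point of $f$ is *nondegenerate* if $\nabla^2f$ is invertible there. We write $\mu(g):=\int g\,d\mu$ and $\langle x\rangle:=(1+|x|^2)^{1/2}$. The constants $c,C>0$ may change from line to line and, unless stated otherwise, may depend on the initial condition.

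## 2 CONVERGENCE OF THE GRADIENT FLOW

Convergence itself requires nothing more.

**Theorem 1.** *The flow (2) has a unique solution, defined for all $t\ge0$. The path $(\theta_t)$ is bounded, and*

$$\nabla f(\theta_t)\to0,\qquad\|q_t-\pi_{\theta_t}\|_{L^1}\to0.$$

*If $(\theta_t)$ has a nondegenerate limit point $\theta_*$, then $e_t\to0$.*

See App. A for a proof. In particular, if all stationary points are nondegenerate, then every trajectory converges to one of them. Some such condition is needed for a single limit, because (2) includes Euclidean gradient flows of smooth functions, and these may spiral forever (Palis and de Melo, 1982).

**Exponential convergence.** Fix a stationary point $\theta_*$ and set

$$\pi:=\pi_{\theta_*},\qquad s:=\nabla_\theta\ell(\theta_*,\cdot),\qquad J:=\nabla^2f(\theta_*).$$

Thus $J$ is the observed information. Let $L_\theta:=\Delta_x+\nabla_x\ell(\theta,\cdot)\cdot\nabla_x$ and $L:=L_{\theta_*}$. We denote the $L^p(\pi)$ norm by $\|\cdot\|_p$ and the $L^2(\pi)$ inner product by $\langle\cdot,\cdot\rangle$. Let $H^1:=\{v\in L^2(\pi):\nabla v\in L^2(\pi)\}$, and let $H^1_\perp$ be its mean-zero subspace.

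The posterior's spectral gap is $\gamma:=\inf_{0\neq v\in H^1_\perp}\|\nabla v\|_2^2/\|v\|_2^2$, so $\gamma>0$ is the Poincaré inequality. If $J\succ0$, define

$$\lambda_*:=\inf_{0\ne(\tau,v)\in\mathbb R^{d_\theta}\times H^1_\perp}\frac{|J\tau-\langle s,v\rangle|^2+\|\nabla v\|_2^2}{\tau^TJ\tau+\|v\|_2^2}.\tag{5}$$

Otherwise, set $\lambda_*:=0$. To pin down the exponent exactly, we use one more derivative.

**Assumption 2.** For each compact $K$, the derivatives $\nabla_\theta^3\ell$ and $\nabla_x\nabla_\theta^2\ell$ are bounded on $K\times\mathbb R^d$.

**Theorem 2.**

*(a) If $J$ is invertible and $\gamma>0$, then every trajectory with $\theta_t\to\theta_*$ satisfies $e_t\le Ce^{-ct}$.*

*(b) Suppose that $\lambda_*>0$ and $\theta_t\to\theta_*$. Suppose also that $q_0/\pi\in L^2(\pi)$ or that $\pi$ satisfies a log-Sobolev inequality. Then, for every $\lambda<\lambda_*$ and all large $t$,*

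$$e_t\le|\theta_t-\theta_*|+\|q_t/\pi-1\|_2\le Ce^{-\lambda t}.\tag{6}$$

*Under Assumpt. 2, this also holds for $\lambda=\lambda_*$.*

*(c) Under Assumpt. 2, the following are equivalent for $\lambda>0$:*

- *$\lambda\le\lambda_*$;*
- *there are $\delta,C>0$ such that $e_t\le Ce^{-\lambda t}$ for all $t\geq0$ and all initial conditions with $|\theta_0-\theta_*|+\|q_0/\pi-1\|_2\le\delta$.*

See App. B for a proof. The bound (6) also controls the Wasserstein-2 distance, since $W_2(q,\pi)^2\le(2/\gamma)\|q/\pi-1\|_2^2$ (Liu, 2020).

The next result evaluates $\lambda_*$ up to a factor of two and compares it with the earlier exponents.

**Proposition 1.** *(a) We have $\lambda_*>0$ if and only if $J\succ0$ and $\gamma>0$. In this case, with $\Gamma:=\langle s,(-L)^{-1}s^T\rangle$ and $\Lambda:=\|J^{-1/2}(I+\Gamma)J^{-1/2}\|_{\rm op}$,*

$$\max\{1/\gamma,\Lambda\}\le1/\lambda_*\le1/\gamma+\Lambda.\tag{7}$$

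*(b) If (4) holds and $\theta_*$ is the unique maximizer, then $\lambda_*\ge\lambda$.*

*Proof.* (a) Let $J\succ0$ and substitute $\xi=J\tau-\langle s,v\rangle$ in (5):

$$\frac1{\lambda_*}=\sup\Big\{|J^{-1/2}(\xi+\langle s,v\rangle)|^2+\|v\|_2^2\ :\ |\xi|^2+\|\nabla v\|_2^2\le1\Big\}.$$

The second summand has supremum $1/\gamma$. If $\gamma>0$, the supremum of $(a\cdot\xi+\langle a\cdot s,v\rangle)^2$ is $a^T(I+\Gamma)a$ for every vector $a$. Hence the first summand has supremum $\Lambda$.

(b) The Polyak–Łojasiewicz inequality implies quadratic growth of $f$ away from its minimizers (see Karimi et al., 2016), so $J\succ0$. Let $w$ be a $C_c^\infty$ function minus its $\pi$-mean. Apply (4) to $\theta=\theta_*+\varepsilon\sigma$ and $q\propto(1+\varepsilon w)\pi_\theta$. Dividing by $\varepsilon^2$ and letting $\varepsilon\to0$ gives

$$\lambda(\sigma^TJ\sigma+\|w\|_2^2)\le|J\sigma-\langle s,w\rangle|^2+\|\nabla w\|_2^2.$$

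Such $w$ are dense in $H^1_\perp$. ∎

Because $\lambda$-strong concavity implies (4) (Caprio et al., 2025), part (b) also covers the exponent of Kuntz et al.

**Heavy tails.** If $\gamma=0$, then Thrm. 2(c) rules out exponential stability. We treat this case using a drift condition of the type in Douc et al. (2009). Let $K$ be a closed ball containing the path $(\theta_t)$, and define

$$W(x):=\sup_{\theta\in K}\big|L[\nabla_\theta\ell(\theta,\cdot)](x)\big|.$$

**Assumption 3.** The functions $s$ and $W$ are bounded, and

$$L_\theta V\le C_V-\varphi(V)\quad\forall\theta\in K.\tag{8}$$

Here $C_V>0$ is a constant, and $V\ge1$ is a $C^2$ function with compact sub-level sets. The function $\varphi:[0,\infty)\to[0,\infty)$ is increasing, concave, unbounded, and $C^1$ on $(0,\infty)$, with $\varphi(v)/v\to0$ as $v\to\infty$.

Let $G$ solve $\dot G=\varphi(G)$ with $G(0)=1$. We measure the tails of a finite signed measure $\mu$ by

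$$\mathcal T_\mu(t):=\int\min\Big\{1,\frac{V(x)}{G(t/2)}\Big\}\,|\mu|(dx).\tag{9}$$

If $\theta_*$ were known, a coupling argument would bound the error of the Langevin diffusion for $\pi$ by $C\mathcal T_{q_0+\pi}(t)$. The flow obeys essentially the same bound, however strongly $\theta$ and $x$ interact.

**Theorem 3.** *Suppose that $\theta_t\to\theta_*$, that $J$ is invertible, and that Assumpt. 3 holds. Set $\kappa:=\mathcal T_{W\pi}$. Let $\rho>0$ be a non-increasing $C^1$ function such that $\dot\rho/\rho\to0$, $\mathcal T_{q_0+\pi}\le C\rho$, and*

$$\lim_{a\to\infty}\limsup_{t\to\infty}\frac1{\rho(t)}\int_a^{t-a}\kappa(t-u)\rho(u)\,du=0.\tag{10}$$

*Then $e_t\le C\rho(t)$ for all $t\ge0$.*

See App. C for a proof. Note that $\rho$ need not be integrable.

## 3 EXAMPLES

### 3.1 Log-concave models

Strict concavity is enough for exponential convergence.

**Corollary 1.** *If $\nabla^2\ell\prec0$ everywhere, then $f$ has a unique stationary point, $\lambda_*>0$, and every trajectory converges exponentially fast.*

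*Proof.* The Brascamp–Lieb inequality gives $\nabla^2f\succ0$ everywhere (Kuntz et al., 2023, proof of Thrm. 4). Every log-concave distribution has a spectral gap (Bobkov, 1999). Now apply Prop. 1 and Thrms. 1 and 2. ∎

**Example 1.** The Bayesian logistic regression model of Kuntz et al. (2023, Sec. 3.1) has a bounded, negative definite Hessian. So Cor. 1 applies whenever its marginal likelihood has a maximizer. In this model $p_\theta(y)=\mathbb E[\mathrm{lik}(\theta\mathbf 1+\sqrt5Z)]$, where $Z$ is standard normal and $\log\mathrm{lik}$ is Lipschitz. Hence $f$ is Lipschitz and unbounded, and (4) fails for every $\lambda>0$.

**Example 2.** The model $p_\theta(x,y)\propto\prod_i\operatorname{sech}(x_i-\theta)\operatorname{sech}(y_i-x_i)$ also satisfies Cor. 1. Again $f$ is Lipschitz, so (4) fails. Moreover, the posteriors have exponential tails, so none of them satisfies a log-Sobolev inequality.

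### 3.2 Heavy-tailed models

**Corollary 2.** *Suppose that $\theta_t\to\theta_*$, that $J$ is invertible, that $s$ and $W$ are bounded, and that $q_0$ is bounded with compact support. The conditions below are to hold for large $|x|$, uniformly in $\theta\in K$.*

*(a) Suppose that $x\cdot\nabla_x\ell=-(d+\nu)+O(|x|^{-1})$ for some $\nu>0$. If $\nu\le2$, suppose also that $W=O(|x|^{-2})$. Then*

$$c\,t^{-\nu/2}\le e_t\le C\,t^{-\nu/2}\quad\forall t\ge1.$$

*(b) Suppose that $-c_2|x|^\alpha\le x\cdot\nabla_x\ell\le-c_1|x|^\alpha$, with $c_1,c_2>0$ and $0<\alpha<1$. Then, with $\beta:=\alpha/(2-\alpha)$,*

$$e^{-Ct^\beta}\le e_t\le Ce^{-ct^\beta}\quad\forall t\ge1.$$

See App. C.2 for a proof.

**Example 3.** Consider the Student hierarchical model

$$p_\theta(x,y)\propto\langle x-\theta\mathbf 1\rangle^{-(d+\nu_1)}\langle y-x\rangle^{-(d+\nu_2)},\qquad\nu_1,\nu_2>0.$$

Both factors are Gaussian scale mixtures, so $p_\theta(y)$ is a function of $|y-\theta\mathbf 1|^2$ with strictly negative derivative. The data's empirical mean is therefore the only stationary point, and it is nondegenerate. Cor. 2(a) applies with $\nu=d+\nu_1+\nu_2$ and $W=O(|x|^{-3})$. For every $\theta_0$ and every bounded, compactly supported $q_0$, the error is of exact order $t^{-(d+\nu_1+\nu_2)/2}$.

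## 4 DISCUSSION

The flow's long-time speed is set by the marginal likelihood's curvature and the posterior's mixing at the limit. With light tails, (7) splits the relaxation time into the posterior's own, $1/\gamma$, and a cost $\Lambda$ of learning the parameters. With the heavy tails of Cor. 2, mixing dominates, and the rates are those of the Langevin diffusion with $\theta_*$ known.

**Limitations.** Our prefactors are not explicit. When (4) holds, Caprio et al. (2025) give explicit ones and allow any initial condition with finite free energy and second moment. We give no rates at degenerate stationary points, and we do not determine which stationary point a trajectory selects. Assumpt. 1 excludes unknown variances of Gaussian priors, as in the Bayesian neural network of Kuntz et al. Lastly, our results concern the flow rather than its particle discretization.

## A THE FLOW'S SOLUTIONS AND PROOF OF THEOREM 1

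### A.1 Preliminaries

In this appendix, $\pi$, $L$, and $s$ are defined as in Sec. 2, but at an arbitrary reference point $\theta^\circ$ in a closed ball $K$.

We use the following standard facts (Bakry et al., 2014, Chap. 3). The diffusion generated by $L$ is non-explosive, $\pi$-reversible, and has a continuous positive transition density. The space $C_c^\infty$ is a core for $L$ in $L^2(\pi)$ and is dense in $H^1$. We denote the diffusion's semigroup by $P_t$.

By Assumpt. 1 and Taylor's theorem, for $\theta\in K$,

$$|\ell(\theta,\cdot)-\ell(\theta^\circ,\cdot)-(\theta-\theta^\circ)\cdot s|\le C,\qquad|\nabla_\theta\ell(\theta,\cdot)-s|\le C|\theta-\theta^\circ|.\tag{11}$$

Since $K$ is arbitrary and $p_\theta(y)$ is always finite, $\pi(e^{a|s|})<\infty$ for every $a$. By dominated convergence, $f$ is $C^2$ (and $C^3$ under Assumpt. 2), with

$$\nabla f=-\pi_\theta(\nabla_\theta\ell),\qquad\nabla^2f=-\pi_\theta(\nabla^2_\theta\ell)-\mathrm{Cov}_{\pi_\theta}(\nabla_\theta\ell).\tag{12}$$

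Moreover, $(\pi_\theta/\pi)^{\pm1}\le Ce^{C|s|}$ on $K$, so $\theta\mapsto\pi_\theta/\pi$ is continuous into $L^r(\pi)$ for all $r<\infty$. By Hölder's inequality, our condition on $q_0$ implies that $q_0/\pi\in L^p(\pi)$ for some $p>1$, whatever the reference point.

Given a continuous path $\vartheta$ in $K$, set

$$\psi_t:=\ell(\vartheta_t,\cdot)-\ell(\theta^\circ,\cdot),\qquad b_t:=\nabla\psi_t,$$

so that $|b_t|\le C|\vartheta_t-\theta^\circ|$. Let $P^\vartheta_{u,t}$ be the transition kernel of the diffusion generated by $L_{\vartheta_t}=L+b_t\cdot\nabla$. Let $S^\vartheta_{u,t}h$ be the $\pi$-density of $(h\pi)P^\vartheta_{u,t}$. The operator $S^\vartheta_{u,t}$ preserves mass and is a contraction on $L^1(\pi)$.

**Lemma 1.** *(a) Let $1\le p'<p$ or $p'=p=1$. For bounded $t-u$,*

$$\|S^\vartheta_{u,t}h\|_{p'}\le C\|h\|_p,\qquad\|S^\vartheta_{u,t}h-S^{\vartheta'}_{u,t}h\|_{p'}\le C\|h\|_p\sup_{[u,t]}|\vartheta-\vartheta'|.$$

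*(b) If $h\in L^2(\pi)$, then $h_t:=S^\vartheta_{u,t}h$ is the unique solution of*

$$\langle\dot h_t,w\rangle=-\langle\nabla h_t,\nabla w\rangle+\langle h_tb_t,\nabla w\rangle\quad\forall w\in H^1,\qquad h_u=h,\tag{13}$$

*in the energy class. That is, $h_t$ is continuous in $L^2(\pi)$ and locally square integrable in $H^1$, and $\dot h_t$ is locally square integrable in $(H^1)^*$.*

*Proof.* (a) By Girsanov's theorem, the $\vartheta$-diffusion is non-explosive. Its law has density

$$\mathcal E^\vartheta=\exp\Big(2^{-1/2}\int_u^t b_r(X_r)\cdot dB_r-\tfrac14\int_u^t|b_r(X_r)|^2dr\Big)$$

relative to that of the reference diffusion. Since $b$ is bounded, each moment of $(\mathcal E^\vartheta)^{\pm1}$ is bounded uniformly in the starting point. The Burkholder–Davis–Gundy inequality and $|e^a-e^{a'}|\le|a-a'|(e^a+e^{a'})$ bound each $L^r$ norm of $\mathcal E^\vartheta-\mathcal E^{\vartheta'}$ by $C\sup|\vartheta-\vartheta'|$, again uniformly in the starting point.

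This settles the case $p=p'=1$. For the rest, apply Hölder's inequality to $\langle S^\vartheta_{u,t}h,g\rangle=\mathbb E[h(X_u)\mathcal E^\vartheta g(X_t)]$, where $X$ is the stationary reference diffusion.

(b) Lions' theorem (Brezis, 2011, Thrm. 10.9) states that a linear parabolic equation whose form is bounded and satisfies Gårding's inequality has a unique energy solution for any initial value in $L^2$ and source in $L^2_{\rm loc}((H^1)^*)$. It applies to (13).

Suppose first that $h$ is bounded. Then $h_t$ is locally bounded in $L^2(\pi)$ by (a). For $w\in C_c^\infty$, Itô's formula gives

$$\langle h_t,w\rangle-\langle h,w\rangle=\int_u^t\big(\langle h_r,Lw\rangle+\langle h_rb_r,\nabla w\rangle\big)dr,$$

and this extends to all $w$ in $L$'s domain. Regard the last term as a given source, and let $\tilde h$ be the corresponding energy solution. Each projection of $h_t-\tilde h_t$ onto a bounded part of $L$'s spectrum solves a linear ODE with zero initial value. Hence $h_t=\tilde h_t$.

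The general case follows by approximation, because energy solutions depend continuously on $h$ in $L^2(\pi)$ and $S^\vartheta_{u,t}$ is continuous on $L^1(\pi)$. ∎

### A.2 Proof of Theorem 1

With $h_0:=q_0/\pi$, the flow is the equation $\dot\theta_t=\langle\nabla_\theta\ell(\theta_t,\cdot),S^\theta_{0,t}h_0\rangle$. By (11) and Lem. 1(a), the right-hand side is continuous in $t$. On bounded sets of times and paths, it is also bounded and Lipschitz in $\theta|_{[0,t]}$. Picard iteration therefore gives a unique $C^1$ solution, which continues for as long as it stays bounded.

We show below that

$$F(\theta_t,q_t)+\int_0^t\big(|\dot\theta_u|^2+\mathcal I(q_u\|\pi_{\theta_u})\big)du\le F(\theta_0,q_0)<\infty.\tag{14}$$

Because $f\le F$, the path stays in a compact set and is global. Because $f$ is bounded below, $\mathrm{KL}(q_t\|\pi_{\theta_t})$ and the integral in (14) are bounded uniformly in $t$.

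Take any $t_n\to\infty$ along which $\theta_{t_n}$ converges, and use the limit as $\theta^\circ$. By (14), $\theta_u\to\theta^\circ$ uniformly over $u\in[t_n-1,t_n]$. Also by (14), there are $u_n\in[t_n-1,t_n]$ with

$$|\dot\theta_{u_n}|+\mathcal I(q_{u_n}\|\pi_{\theta_{u_n}})\to0.$$

On each ball, the functions $(q_{u_n}/\pi_{\theta_{u_n}})^{1/2}$ are bounded in $L^2$ and their gradients tend to zero in $L^2$. By the Poincaré inequality on balls, a subsequence converges in $L^2_{\rm loc}$ to a constant. Along it, $q_{u_n}$ converges in $L^1_{\rm loc}$ to a multiple of $\pi$.

To control the tails, let $g_R:=(1+|s|)1_{|x|>R}$. For any $a>0$, the Donsker–Varadhan inequality gives

$$q_{u_n}(g_R)\le a^{-1}\big[\mathrm{KL}(q_{u_n}\|\pi_{\theta_{u_n}})+\log\pi_{\theta_{u_n}}(e^{ag_R})\big].$$

The logarithm vanishes as $R\to\infty$, uniformly in $n$, because $\pi_{\theta_{u_n}}\le Ce^{C|s|}\pi$. Letting $a\to\infty$ afterwards shows that $\sup_nq_{u_n}(g_R)\to0$.

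Hence $q_{u_n}\to\pi$ in $L^1$ and $q_{u_n}(s)\to\pi(s)$. By (11) and (12),

$$-\nabla f(\theta^\circ)=\pi(s)=\lim_n\dot\theta_{u_n}=0.$$

Moreover, by Lem. 1(a),

$$\|q_{t_n}-\pi\|_{L^1}\le\|q_{u_n}-\pi\|_{L^1}+C\sup_{u\in[u_n,t_n]}|\theta_u-\theta^\circ|\to0.$$

Every divergent sequence of times has such a subsequence, which proves the two limits. Finally, the limit set of a bounded continuous path is connected, and a nondegenerate stationary point is isolated. ∎

*Proof of (14).* Keep the path $\theta$ fixed, and let $h_t=S^\theta_{0,t}h$ for a bounded probability density $h$. Apply the chain rule to $\pi((h_t+\varepsilon)\log(h_t+\varepsilon))$, use (13), and let $\varepsilon\downarrow0$ using monotone and dominated convergence. In integrated form, this gives

$$\frac d{dt}\pi(h_t\log h_t)=-\pi(|\nabla h_t|^2/h_t)+\langle b_t,\nabla h_t\rangle.$$

Since $t\mapsto\psi_t$ is $C^1$ with values in $H^1$, (13) also gives

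$$\frac d{dt}\langle h_t,\psi_t\rangle=-\langle\nabla h_t,b_t\rangle+\langle h_t,|b_t|^2\rangle+\dot\theta_t\cdot\langle\nabla_\theta\ell(\theta_t,\cdot),h_t\rangle.$$

Now $F(\theta_t,h_t\pi)=\pi(h_t\log h_t)-\langle h_t,\psi_t\rangle+f(\theta^\circ)$ and $\mathcal I(h_t\pi\|\pi_{\theta_t})=\pi(|\nabla h_t-h_tb_t|^2/h_t)$. Subtracting,

$$\frac d{dt}F(\theta_t,h_t\pi)=-\mathcal I(h_t\pi\|\pi_{\theta_t})-\dot\theta_t\cdot\langle\nabla_\theta\ell(\theta_t,\cdot),h_t\rangle.$$

Integrate this in time and let $h\to q_0/\pi$ in $L^p(\pi)$. By Lem. 1(a), $h_t\to q_t/\pi$ in $L^{p'}(\pi)$ for $1<p'<p$, locally uniformly in $t$. The free energy and the last term are continuous under this convergence, and $\mathcal I$ is lower semicontinuous. Fatou's lemma yields (14). ∎

## B PROOF OF THEOREM 2

### B.1 The flow near a stationary point

From here on, $\theta^\circ=\theta_*$, $\tau_t:=\theta_t-\theta_*$, and $S:=S^\theta$. Set $M:=-\pi(\nabla^2_\theta\ell(\theta_*,\cdot))$. By (12), $\pi(s)=0$ and $J=M-\pi(ss^T)$.

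For pairs $z=(\tau,v)$ and $\zeta=(\sigma,w)$, where $v$ and $w$ have mean zero, define

$$|z|^2:=|\tau|^2+\|v\|_2^2,\qquad[z,\zeta]:=\tau^TJ\sigma+\langle v,w\rangle,\qquad Dz:=(J\tau-\langle s,v\rangle,\nabla v).$$

We use the natural product norm and inner product for $Dz$. The ratio in (5) is then $\|Dz\|^2/[z,z]$. If $J$ is invertible and $\gamma>0$, then $|z|\le C\|Dz\|$: the second component of $Dz$ controls $v$, and the first then controls $\tau$.

Suppose that $q_T/\pi=h_T+r_T$ at some time $T$, where $h_T\in L^2(\pi)$ is a probability density. For $t\geq T$, set

$$h_t:=S_{T,t}h_T,\qquad r_t:=S_{T,t}r_T,\qquad v_t:=h_t-1-\tau_t\cdot s,\qquad z_t:=(\tau_t,v_t).$$

By (2) and (13),

$$\dot\tau_t=-(J\tau_t-\langle s,v_t\rangle)+R^1_t,\qquad\langle\dot h_t,w\rangle=\langle-\nabla v_t+R^2_t,\nabla w\rangle,$$

where, with $g_t:=\langle\nabla_\theta\ell(\theta_t,\cdot),r_t\rangle$,

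$$R^1_t:=\big[\pi(\nabla_\theta\ell(\theta_t,\cdot))+M\tau_t\big]+\langle\nabla_\theta\ell(\theta_t,\cdot)-s,h_t-1\rangle+g_t,$$

$$R^2_t:=\big[b_t-\nabla(\tau_t\cdot s)\big]+(h_t-1)b_t.$$

Since $[\dot z_t,\zeta]=\dot\tau_t\cdot(J\sigma-\langle s,w\rangle)+\langle\dot h_t,w\rangle$, we obtain, with $R_t:=(R^1_t,R^2_t)$,

$$[\dot z_t,\zeta]=\langle-Dz_t+R_t,D\zeta\rangle,\qquad\tfrac12\tfrac d{dt}[z_t,z_t]=-\|Dz_t\|^2+\langle R_t,Dz_t\rangle.\tag{15}$$

By dominated convergence, the bracketed terms in $R^1_t$ and $R^2_t$ have norm $o(|\tau_t|)$. Under Assumpt. 2, they are $O(|\tau_t|^2)$. Hence

$$\|R_t\|\le\omega(|\tau_t|)\,|z_t|+|g_t|,\tag{16}$$

where $\omega(r)\to0$ as $r\to0$. Under Assumpt. 2, we may take $\omega(r)=Cr$ for $r\le1$.

### B.2 Upper bounds

*Proof of (a).* Choose $T$ so large that $|b_t|\le\sqrt\gamma/2$ and $\omega(|\tau_t|)|z|\le\|Dz\|/4$ for all $t\ge T$ and all $z$. Take $h_T=1$. Then $r_T$ has mean zero and lies in $L^p(\pi)$ for some $p\in(1,2]$.

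For mean-zero $k\in L^2(\pi)$, testing (13) against the solution and using the Poincaré inequality gives $\|S_{T,t}k\|_2\le e^{-\gamma(t-T)/2}\|k\|_2$. The map $k\mapsto S_{T,t}(k-\pi(k))$ has norm at most $2$ on $L^1(\pi)$. By the Riesz–Thorin theorem,

$$\|r_t\|_p+|g_t|\le Ce^{-\mu t},\qquad\mu:=\gamma(1-1/p).$$

From (15) and (16), $\frac d{dt}[z_t,z_t]\le-\|Dz_t\|^2+2|g_t|^2$. So, for large enough $A$, the function $E_t:=[z_t,z_t]+Ae^{-2\mu t}$ satisfies

$$\dot E_t\le-c(|z_t|^2+e^{-2\mu t})\le-c'|E_t|.$$

Thus $E$ is non-increasing. Also $E_t\ge-C|\tau_t|^2\to0$, so $E\ge0$. It follows that $E_t$ and $\int_t^\infty|z_u|^2du\le CE_t$ decay exponentially.

Since $|\dot\tau_t|\le C|z_t|+|g_t|$, summing over unit intervals shows that $|\tau_t|\le\int_t^\infty|\dot\tau_u|du$ decays exponentially. So do $\|v_t\|_2^2\le E_t+C|\tau_t|^2$ and $e_t\le C|z_t|+\|r_t\|_1$. ∎

*Proof of (b).* Suppose first that $q_0/\pi\in L^2(\pi)$, and take $T=0$ and $r=0$. By Prop. 1(a), $J\succ0$ and $\gamma>0$. Hence $N_t:=[z_t,z_t]^{1/2}$ is comparable to $|\tau_t|+\|q_t/\pi-1\|_2$. By (15) and (16), whenever $C\omega(|\tau_t|)\le1$,

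$$\tfrac12\tfrac d{dt}N_t^2\le-\big(1-C\omega(|\tau_t|)\big)\|Dz_t\|^2\le-\lambda_*\big(1-C\omega(|\tau_t|)\big)N_t^2.\tag{17}$$

As $\tau_t\to0$, this gives (6) for every $\lambda<\lambda_*$. Under Assumpt. 2, it follows that $\omega(|\tau_t|)$ is integrable, and (17) then gives (6) with $\lambda=\lambda_*$.

Now suppose that $\pi$ satisfies a log-Sobolev inequality. It suffices to show that $q_t/\pi\in L^2(\pi)$ for some $t$. Let $h_0:=q_0/\pi\in L^p(\pi)$ and $1<a<\min\{p,2\}$. As in the proof of Lem. 1(a),

$$|q_t(g)|\le C_t\,\langle h_0^a,P_t|g|^a\rangle^{1/a}.$$

By Gross's hypercontractivity theorem (Bakry et al., 2014, Sec. 5.2), $P_t$ maps $L^{2/a}(\pi)$ boundedly into the dual of $L^{p/a}(\pi)$ for large $t$. For such $t$, $|q_t(g)|\le C\|g\|_2$. ∎

### B.3 Optimality

*Proof of (c).* Suppose that $0<\lambda\le\lambda_*$. If $\delta$ is small, then (17) holds from time zero and keeps $C\omega(|\tau_t|)\le1/2$. The proof of (b) then gives $N_t\le CN_0e^{-\lambda_*t}$, with $C$ independent of the initial condition.

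Conversely, suppose that the uniform bound holds with exponent $\lambda$.

*Step 1: $J\succ0$.* Otherwise, pick a unit vector $\sigma$ with $\sigma^TJ\sigma\le0$. Start from $\theta_0=\theta_*+\varepsilon\sigma$ and $q_0=\pi_{\theta_0}$, which is allowed for small $\varepsilon$. Then $F(\theta_0,q_0)\le f(\theta_*)+C\varepsilon^3$. Since $\theta_t\to\theta_*$, (14) gives $\int_0^\infty|\dot\theta_t|^2dt\le C\varepsilon^3$. Hence

$$|\tau_t|\ge\varepsilon-(Ct\varepsilon^3)^{1/2}=\varepsilon/2\quad\text{at }t=1/(4C\varepsilon).$$

For small $\varepsilon$, this contradicts the uniform bound.

*Step 2: a slow initial condition.* Now $[\cdot,\cdot]$ is an inner product. Let $\mathcal A$ be the self-adjoint operator associated with the closed form $\|Dz\|^2$ in this inner product. Fix $\eta>0$. By density, there is $\zeta=(\sigma,w)$ with $w$ bounded, $[\zeta,\zeta]=1$, and $\|D\zeta\|^2\le\lambda_*+\eta$.

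For a large $t$, set $\varepsilon:=e^{-4\eta t}$ and start from

$$\theta_0=\theta_*+\varepsilon\sigma,\qquad q_0\propto e^{\varepsilon(w+\sigma\cdot s)}\pi.$$

Take $T=0$ and $r=0$. Since $s$ has all exponential moments, $z_0=\varepsilon\zeta+O(\varepsilon^2)$.

*Step 3: comparison with the linearized flow.* By (16), $\|R_u\|\le CN_u^2$ while $N_u$ is small. Young's inequality then gives, for every $\xi$ in the form's domain,

$$-\|D\xi\|^2+\langle R_u,D\xi\rangle\le-(\lambda_*-\eta/2)[\xi,\xi]+C_\eta N_u^4.\tag{18}$$

Taking $\xi=z_u$ shows that $N_u\le2\varepsilon e^{-(\lambda_*-\eta)u}$ for as long as $N_u$ stays below a threshold that depends on $\eta$ but not on $t$. Because $\varepsilon e^{\eta t}\to0$, this covers all $u\le t$ when $t$ is large.

The difference $\xi_u:=z_u-\varepsilon e^{-u\mathcal A}\zeta$ also satisfies (15), with the same $R_u$. So (18) and Grönwall's inequality give

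$$[\xi_t,\xi_t]\le C\varepsilon^4e^{-2(\lambda_*-\eta)t}\Big(1+\int_0^te^{2\eta u}du\Big)\le C\varepsilon^4e^{-2(\lambda_*-2\eta)t},$$

with $C$ independent of $t$. Jensen's inequality for $\zeta$'s spectral measure gives $[\zeta,e^{-t\mathcal A}\zeta]\ge e^{-(\lambda_*+\eta)t}$. Therefore, for large $t$,

$$[\zeta,z_t]\ge\varepsilon e^{-(\lambda_*+\eta)t}\big(1-C\varepsilon e^{3\eta t}\big)\ge\tfrac12e^{-(\lambda_*+5\eta)t}.$$

Because $w$ is bounded, $[\zeta,z_t]\le Ce_t\le Ce^{-\lambda t}$. Letting $t\to\infty$ and then $\eta\to0$ yields $\lambda\le\lambda_*$. ∎

## C PROOFS OF THEOREM 3 AND COROLLARY 2

### C.1 Proof of Theorem 3

We rely on the following bound, which is proved below. For every $k\in L^1(\pi)$ with mean zero and all $u,t\ge0$,

$$\|S_{u,u+t}k\|_1\le C\,\mathcal T_{k\pi}(t).\tag{19}$$

*Step 1: a Volterra equation.* Define

$$n_t:=-\int_0^1L[\nabla_\theta\ell(\theta_*+r\tau_t,\cdot)]\,dr.$$

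Then $|n_t|\le W$, and $n_t\to-Ls$ in $L^1(\pi)$ by dominated convergence.

Each component $g$ of $\nabla_\theta\ell(\theta,\cdot)$ has bounded $\nabla g$ and $Lg$. So the identity $\langle\nabla g,\nabla w\rangle=-\langle Lg,w\rangle$ extends from $w\in C_c^\infty$ to $w\in H^1$. In particular, $s$ lies in $L$'s domain, $\pi(n_t)=0$, and $\langle b_t,\nabla w\rangle=\langle n_t\cdot\tau_t,w\rangle$.

It follows that $S_{0,t}1-1$ solves (13) with zero initial value and the extra source $n_t\cdot\tau_t$. With $h_t:=q_t/\pi$, variation of constants gives

$$h_t-1=S_{0,t}(h_0-1)+\int_0^t(S_{u,t}n_u)\cdot\tau_u\,du.$$

By (19),

$$\|h_t-1\|_1\le C\rho(t)+C\int_0^t\kappa(t-u)|\tau_u|\,du.\tag{20}$$

Next, write $\dot\tau_t=\langle s,h_t-1\rangle+\langle\nabla_\theta\ell(\theta_t,\cdot)-s,h_t\rangle$. The last term equals $-(M+o(1))\tau_t$, because $e_t\to0$ and $\nabla_\theta^2\ell$ is bounded and continuous. As $s$ is bounded,

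$$\dot\tau_t=-(M+o(1))\tau_t+\int_0^tH(t,u)\tau_u\,du+O(\rho(t)),\tag{21}$$

where $H(t,u):=\langle s,(S_{u,t}n_u)^T\rangle$ satisfies $|H(t,u)|\le C\kappa(t-u)$.

By Lem. 1(a), for each fixed $v\geq0$,

$$H(t,t-v)\to H(v):=\langle s,P_v(-Ls)^T\rangle\quad\text{as }t\to\infty.$$

Hence $|H(v)|\le C\kappa(v)$. The function $\kappa$ is integrable by (10), because $\rho$ is non-increasing. Also, $\kappa\le C\rho$ because $W$ is bounded. Set $H(v):=0$ for $v<0$.

*Step 2: inverting the limiting equation.* By the spectral theorem, $H(v)=\int\lambda e^{-\lambda v}\,\Sigma(d\lambda)$, where $\Sigma$ is a positive semidefinite matrix-valued measure with total mass $\pi(ss^T)$. It has no atom at zero, since $\pi(s)=0$ and $L$'s kernel consists of the constants. The symbol of $\xi\mapsto\dot\xi+M\xi-H*\xi$ is therefore

$$Q(\omega)=i\omega I+M-\int\frac{\lambda}{\lambda+i\omega}\,\Sigma(d\lambda),\qquad\omega\in\mathbb R.$$

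Now $Q(0)=J$ is invertible. For $\omega\ne0$ and any complex vector $\sigma\ne0$,

$$\operatorname{Im}\big(\sigma^*Q(\omega)\sigma\big)=\omega\Big(|\sigma|^2+\int\frac{\lambda}{\lambda^2+\omega^2}\,\sigma^*\Sigma(d\lambda)\sigma\Big)\ne0.$$

So $Q(\omega)$ is invertible for every real $\omega$.

Wiener's lemma (Gripenberg et al., 1990, Chap. 2) states that if $m\in L^1(\mathbb R)$ is matrix-valued and $I+\hat m(\omega)$ is invertible for all real $\omega$, then $\xi\mapsto\xi+m*\xi$ has an inverse of the same form. Let $j(t):=e^{-t}1_{t>0}$ and $m:=j\,(M-I)-j*H$. Then $I+\hat m(\omega)=Q(\omega)/(1+i\omega)$.

For any bounded $C^1$ function $\xi$ on $\mathbb R$ with bounded derivative, $\xi+m*\xi=j*(\dot\xi+M\xi-H*\xi)$. Consequently,

$$\sup|\xi|\le C_0\sup|\dot\xi+M\xi-H*\xi|.\tag{22}$$

*Step 3: the weighted estimate.* For $\delta\in(0,1]$, let $\rho_\delta:=\rho+\delta$, $\xi_t:=\tau_t/\rho_\delta(t)$, and $\Xi_\delta:=\sup_{t\ge0}|\xi_t|<\infty$. By (21), uniformly in $\delta$,

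$$\dot\xi_t+M\xi_t-\int_0^tH(t-u)\xi_u\,du=o(1)\xi_t+O(1)+\int_0^t\Big[H(t,u)\frac{\rho_\delta(u)}{\rho_\delta(t)}-H(t-u)\Big]\xi_u\,du.$$

Note that $1\le\rho_\delta(u)/\rho_\delta(t)\le\rho(u)/\rho(t)$, and that $\rho(t-a)/\rho(t)\to1$ for each fixed $a$. Given $\varepsilon>0$, take $a$ large and split the last integral into three parts:

- The part over $[a,t-a]$ is at most $\varepsilon\Xi_\delta$ for large $t$, by (10).
- The part over $[t-a,t]$ is $o(1)\Xi_\delta$, by dominated convergence.
- The part over $[0,a]$ is bounded independently of $\delta$ and $t$, since there $|\xi_u|\le C_a$ and $\kappa(t-u)\le C\rho(t-a)\le C_a\rho(t)$.

On bounded time intervals, every term is bounded independently of $\delta$. So the left-hand side has norm at most $C_\varepsilon+2\varepsilon\Xi_\delta$ for all $t\ge0$.

Multiply $\xi$ by a smooth cutoff that vanishes on $(-\infty,0]$ and equals one on $[1,\infty)$. This changes the left-hand side by an amount bounded independently of $\delta$. Applying (22), with $\varepsilon=1/(4C_0)$, gives $\Xi_\delta\le C+\Xi_\delta/2$.

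Letting $\delta\to0$, we find that $|\tau_t|\le C\rho(t)$. The same three-part splitting shows that $\kappa*\rho\le C\rho$, and (20) completes the proof. ∎

*Proof of (19).* We adapt the standard coupling argument for subgeometric ergodicity (Douc et al., 2009; Hairer, 2021; see Andrieu et al., 2015, for inhomogeneous chains). The constants below do not depend on the path in $K$, so we may take $u=0$.

Let $\Psi$ solve $\partial_r\Psi=\varphi(\Psi)$ with $\Psi(0,v)=v\ge1$. Then $\Psi(r,1)=G(r)$ and

$$\partial_v\Psi=\frac{\varphi(\Psi)}{\varphi(v)}=\exp\int_0^r\varphi'(\Psi(r',v))\,dr'.$$

Hence $\Psi$ is increasing and concave in $v$.

Choose $R$ with $\varphi(R)\ge4C_V$. Start two copies $X,X'$ of the diffusion at $x,x'$, and set $U_t:=V(X_t)+V(X'_t)$. Run them independently until $U_t\le R$. Then *attempt* to merge them, using a maximal coupling of their positions one time unit later. If the attempt succeeds, keep them together. Otherwise, repeat the procedure.

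Each attempt succeeds with probability at least some $\varepsilon_0>0$. Indeed, $P_1(x,\cdot)\ge c\,\mathsf m$ on $\{V\le R\}$, where $\mathsf m$ is the uniform law on the unit ball. The Cauchy–Schwarz inequality and the moment bound on $1/\mathcal E^\theta$ give $P^\theta_{t,t+1}(x,A)\ge cP_1(x,A)^2$. So, for every Borel set $A$ and all $x,x'\in\{V\le R\}$,

$$P^\theta_{t,t+1}(x,A)+P^\theta_{t,t+1}(x',A^c)\ge c\big(\mathsf m(A)^2+\mathsf m(A^c)^2\big)\ge c/2=:\varepsilon_0.$$

Between attempts, (8) and $\varphi$'s subadditivity bound the drift of $U$ by $2C_V-\varphi(U)\le-\varphi(U)/2$. By Itô's formula and concavity, $\Psi(r_0+t/2,U_t)$ is then a nonnegative supermartingale for any $r_0\geq0$. Since $G\to\infty$, each waiting time is almost surely finite.

Consider an attempt starting at time $\sigma$, and put $r:=r_0+\sigma/2$. By (8), $\mathbb E[U_{\sigma+1}|\mathcal F_\sigma]\le R+2C_V$. Bounding $\Psi$ by its tangent at $v=1$,

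$$\mathbb E\big[\Psi(r+\tfrac12,U_{\sigma+1})1_{\rm fail}\,\big|\,\mathcal F_\sigma\big]\le(1-\varepsilon_0)G(r+\tfrac12)+\frac{R+2C_V}{\varphi(1)}\,\dot G(r+\tfrac12).$$

Because $\dot G/G\to0$, we can fix $r_0\ge1/2$ so large that the right-hand side is at most $G(r)$.

Let $Y_i:=G(r_0+\sigma_i/2)$ if an $i$th attempt starts at time $\sigma_i$, and $Y_i:=0$ if there is no $i$th attempt. The last two paragraphs show that $(Y_i)$ is a supermartingale with $\mathbb EY_1\le\Psi(r_0,U_0)\le CU_0$.

If $X_t\ne X'_t$, then the final attempt starts after $t-1$, so $\sup_iY_i\ge G(t/2)$. The maximal inequality gives

$$\|P^\theta_{0,t}(x,\cdot)-P^\theta_{0,t}(x',\cdot)\|_{L^1}\le\min\Big\{2,\ C\,\frac{V(x)+V(x')}{G(t/2)}\Big\}.$$

To obtain (19), set $x'=0$, integrate over $x$ against $|k|\pi$, and use $\pi(k)=0$. ∎

### C.2 Proof of Corollary 2

For the lower bounds, we compare $\pi$'s tails with the growth of $q_t$'s moments, following Hairer (2009).

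*Proof of (a).* Integrating along rays shows that $\pi\asymp\langle x\rangle^{-d-\nu}$. For any $k>0$,

$$L_\theta\langle x\rangle^k=k\langle x\rangle^{k-2}\big(k-2-\nu+O(\langle x\rangle^{-1})\big).\tag{23}$$

Pick $m$ with $\max\{1,\nu/2\}<m<1+\nu/2$. Then (8) holds with $V=\langle x\rangle^{2m}$ and $\varphi(v)=cv^{1-1/m}$, so $G(t)\asymp(1+t)^m$. Since $2m>\nu$, we have $\mathcal T_{q_0+\pi}\le C\rho$ for $\rho(t):=(1+t)^{-\nu/2}$.

If $\nu>2$, then $\kappa\le C\rho$ is integrable. If $\nu\le2$, then $\pi(VW)<\infty$ because $2m-2<\nu$, and so $\kappa\le C(1+t)^{-m}$.

In (10), the part with $u\ge t/2$ is at most $C\int_a^\infty\kappa$. The part with $u\le t/2$ is at most $C\int_a^\infty\rho$ if $\nu>2$, and at most $Ct^{1-m}\log t$ if $\nu\le2$. So (10) holds, and Thrm. 3 gives the upper bound.

For the lower bound, (23) shows that $L_\theta(\langle x\rangle^{\nu+2}+A\langle x\rangle^{\nu+1})\le C$ when $A$ is large. Hence, for $R\ge1$,

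$$q_t(|x|>R)\le C(1+t)R^{-\nu-2},\qquad\pi(|x|>R)\ge cR^{-\nu}.$$

Taking $R^2$ to be a large multiple of $1+t$ gives $e_t\ge c(1+t)^{-\nu/2}$. ∎

*Proof of (b).* Let $V:=\exp(\eta\langle x\rangle^\alpha)$ with $0<\eta<c_1/\alpha$. Then $\pi(V)<\infty$ and $L_\theta V\le C-c\langle x\rangle^{2\alpha-2}V$. Thus (8) holds with the increasing concave function

$$\varphi(v)=\frac{cv}{\log^k(e^{k+1}+v)},\qquad k:=\frac{2-2\alpha}{\alpha}.$$

Since $1/(k+1)=\beta$, we have $G(t)\ge ce^{ct^\beta}$. So $\mathcal T_{q_0+\pi}$ and $\kappa$ are bounded by multiples of $\rho(t):=e^{-c(1+t)^\beta}$ for small $c$.

For $u\le t/2$, concavity gives $(1+t)^\beta-(1+t-u)^\beta\le\beta(1+u)^\beta$. Hence $\rho(t-u)\rho(u)/\rho(t)\le\rho(u)^{1-\beta}$, which is integrable. By symmetry, (10) holds, and Thrm. 3 gives the upper bound.

For the lower bound, note that $x\cdot\nabla_x\ell\le C$ everywhere. For large $A$, it follows that

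$$(\partial_t+L_{\theta_t})\Big[(1+t)^{-A}\exp\frac{|x|^2}{4(1+t)}\Big]\le0.$$

So, for $R\ge1$,

$$q_t(|x|>R)\le C(1+t)^Ae^{-R^2/(4(1+t))},\qquad\pi(|x|>R)\ge e^{-CR^\alpha},$$

where the second bound follows by integrating along rays. Taking $R$ to be a large multiple of $(1+t)^{1/(2-\alpha)}$ gives $e_t\ge e^{-Ct^\beta}$ for $t\ge1$. ∎
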